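\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{\Large\textsc{Coexisting firing frequencies of forced neurons -- A sharp bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ergodically forced integrate-and-fire neuron has a unique asymptotic firing frequency if its drift is non-increasing in the membrane potential. We determine what remains true without this hypothesis, for bounded Lipschitz drifts that keep the potential above a lower barrier. Let $\alpha$ and $\beta$ be the time averages of the steepest upward and downward slope of the drift. Then, almost surely, two firing frequencies differ by at most an explicit number $W$. For small $\alpha/\beta$ it is given by $e^{-\alpha/W}+e^{-\beta/W}=1$, so that $W\sim\beta/\log(\beta/\alpha)$. When the reset lies above the barrier, the bound is optimal for all $\alpha,\beta>0$, already for smooth periodic forcing. For continuous, uniquely ergodic forcing the bound holds across all initial phases, and in this form it is optimal even when reset and barrier coincide. This is shown by smooth quasiperiodically forced models with non-negative drift, whose firing frequency exists for almost all phases and fails to exist for a residual set of them.
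\end{abstract}

\section{Introduction}

The integrate-and-fire model (IFM), which goes back to Lapicque \cite{lapicque}, describes a neuron by one differential equation and a reset rule. It is the simplest model in which a stimulus is converted into a firing frequency. If this frequency is to encode the stimulus, it should not depend on the state in which the neuron happened to be at the start. For periodic stimuli, the question has been studied by means of circle maps \cite{khr,pakdaman,brette}. J\"ager \cite{jaeger} extended the positive answers to arbitrary ergodic forcing, building on the fibred rotation number of Herman \cite{herman} and of Li and Lu \cite{lilu}. His results need a monotonicity or a positivity hypothesis. The purpose of this note is to find the largest possible spread of firing frequencies when these are dropped. We begin by describing the model.

Fix a lower barrier, a reset value and a threshold $V_l\leq V_r<V_u$. The forcing is an ergodic measure-preserving flow $(t,\theta)\mapsto\theta\cdot t$ on a probability space $(\Theta,\mathcal B,\mu)$, and the membrane potential obeys
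\begin{equation}\label{e.model}
\dot V(t)=F(\theta\cdot t,V(t)),\qquad V(t^+)=V_r\quad\text{whenever $V$ reaches $V_u$ at time $t$}.
\end{equation}
Each reset is called a \emph{spike}. As in \cite{jaeger}, we assume throughout that $F:\Theta\times[V_l,V_u]\to\R$ is measurable, bounded and uniformly Lipschitz-continuous in $V$, and that $F(\theta,V_l)\geq0$ for all $\theta$. For periodic forcing we simply write $F(t,V)$.

Let $N_t(\theta,x)$ be the number of spikes in $(0,t]$ of the solution with $V(0)=x\in[V_l,V_u)$. Its \emph{asymptotic firing frequency} is $\lim_{t\to\infty}N_t(\theta,x)/t$, if the limit exists. The extreme frequencies
\[
\nu^+=\lim_{t\to\infty}\frac1t\max_xN_t(\theta,x),\qquad
\nu^-=\lim_{t\to\infty}\frac1t\min_xN_t(\theta,x)
\]
exist and are constant almost surely (see Section~\ref{Bound}). We call $\Delta(F)=\nu^+-\nu^-$ the \emph{frequency gap}.

The results of \cite{jaeger} give $\Delta(F)=0$ in two cases: when $F$ is non-increasing in $V$, and when $F(\theta,V_r)>0$ for all $\theta$, where one takes $V_l=V_r$. In the second case the convergence is uniform in $(\theta,x)$ if, in addition, the forcing is uniquely ergodic, $F$ is continuous and $F(\theta,V_u)>0$. Hypotheses of these two types appear earlier in Brette's work \cite{brette}, and the later results known to us stay within them. Kasprzak, Nawrocki and Signerska-Rynkowska \cite{kns} treat the leaky model with Stepanov almost periodic input, and Dou, Chen, Lin and Xiao \cite[Section 5.2]{dclx} compare spike trains for non-increasing drifts.

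Some hypothesis is certainly needed. If $V_l<V_r$ and $F=\alpha\cdot(V-V_l)$, then one solution rests at $V_l$ and all others fire with frequency $\alpha/\kappa$, where
\[
\kappa=\log\frac{V_u-V_l}{V_r-V_l}\qquad(\kappa=\infty\text{ if }V_l=V_r).
\]
This example suggests that a positive slope of size $\alpha$ produces a gap of order $\alpha$. In fact, the gap can be far larger. Define
\[
\lambda^\pm(\theta)=\max\Big\{0,\ \sup_{V\neq V'}\pm\frac{F(\theta,V)-F(\theta,V')}{V-V'}\Big\},\qquad
\alpha(F)=\int\lambda^+d\mu,\qquad \beta(F)=\int\lambda^-d\mu .
\]
Thus $\alpha(F)$ measures the mean violation of monotonicity and $\beta(F)$ the mean leak. With the entropy function $H(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)$, let
\begin{equation}\label{e.W}
W_\kappa(\alpha,\beta)=\inf\left\{\frac{(1-\delta)\alpha+\delta\beta}{H(\delta)}\ \middle|\ 0<\delta<1,\ H(\delta)\leq(1-\delta)\kappa\right\}.
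\end{equation}
This is evaluated in Lemma~\ref{l.W}. For $\alpha,\beta>0$, the number $W=W_\infty(\alpha,\beta)$ is the unique positive solution of
\begin{equation}\label{e.moran}
e^{-\alpha/W}+e^{-\beta/W}=1 .
\end{equation}
We have $W_\kappa=W_\infty$ whenever $\alpha/\beta$ is below a positive constant that depends only on $\kappa$, and
\begin{equation}\label{e.asymp}
W_\kappa(\alpha,\beta)\sim\frac{\beta}{\log(\beta/\alpha)}\qquad\text{as }\alpha/\beta\to0 .
\end{equation}

\begin{thm}\label{t.bound}
Under the standing assumptions, the following holds.
\begin{itemize}
\item[(a)] $\Delta(F)\leq W_\kappa(\alpha(F),\beta(F))$.
\item[(b)] If the forcing is a continuous, uniquely ergodic flow on a compact metric space and $F$ is continuous, then
\[
\limsup_{t\to\infty}\ \sup_{\theta,x}\frac{N_t(\theta,x)}t-\liminf_{t\to\infty}\ \inf_{\theta,x}\frac{N_t(\theta,x)}t\ \leq\ W_\kappa(\alpha(F),\beta(F)).
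\]
\end{itemize}
\end{thm}

Since $W_\kappa(0,\beta)=0$, this contains \cite[Theorem 1.1]{jaeger}. Our main result is the matching lower bound.

\begin{thm}\label{t.sharp}
Let $V_l<V_r$ and $\alpha,\beta,\eta>0$. There is a time-periodic $C^\infty$ drift $F$ with $\alpha(F)<\alpha$ and $\beta(F)<\beta$ which has two attracting periodic solutions whose firing frequencies are positive and differ by more than $W_\kappa(\alpha,\beta)-\eta$.

The same two frequencies occur for every continuous drift $\tilde F(t,V)$, periodic or not, that is Lipschitz in $V$, satisfies $\tilde F(t,V_l)\geq0$ and is sufficiently close to $F$ in the supremum norm.
\end{thm}

For instance, $\beta=100\,\mathrm{s}^{-1}$ corresponds to a membrane time constant of $10$\,ms. With $\alpha$ a million times smaller than $\beta$, a gap of more than $8$\,Hz is still possible. Note also that $W_\kappa$ increases with $\beta$. Once monotonicity is violated at all, a stronger leak allows a larger gap.

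The period in Theorem~\ref{t.sharp} depends on the parameters. However, the asymptotics (\ref{e.asymp}) are attained with a fixed period, by perturbations of a single leaky integrate-and-fire model (LIFM).

\begin{thm}\label{t.lifm}
Let $V_l<V_r$ and $\beta>0$. There are $1$-periodic $C^\infty$ functions $a,b\geq0$ with $\int_0^1a=\beta$ such that $F_0(t,V)=a(t)(V_u-V)+b(t)$ has the following property. For all large $n$ there is a $1$-periodic $C^\infty$ drift $F_n$ which has attracting periodic solutions of frequencies $1$ and $1+1/n$, and
\[
\|F_n-F_0\|_{C^k}=O(e^{-\beta n})\qquad\text{for every }k .
\]
\end{thm}

By Theorem~\ref{t.bound} and (\ref{e.asymp}), no perturbation of $C^1$-size $O(e^{-\beta n})$ has a gap larger than $(1+o(1))/n$. The leak $a$ vanishes during part of the period. It has to vanish somewhere, since $\partial_VF<0$ is a $C^1$-open condition.

It remains to consider $V_l=V_r$. In this case $\Delta(F)=0$ for every $F$ (see Section~\ref{Revisited}). Nevertheless, part (b) of Theorem~\ref{t.bound} is still optimal.

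\begin{thm}\label{t.qp}
Let $V_l\leq V_r$, $\omega\in\R\setminus\mathbb Q$ and $\alpha,\beta,\eta>0$. There are $\Pi>0$ and a $C^\infty$ drift $F\geq0$ over the Kronecker flow $\theta\cdot t=\theta+\frac t\Pi(1,\omega)$ on $\T^2$ such that $\alpha(F)<\alpha$, $\beta(F)<\beta$ and $\Delta(F)=0$, but
\[
\limsup_{t\to\infty}\frac{N_t(\theta,x)}t-\liminf_{t\to\infty}\frac{N_t(\theta,x)}t\ >\ W_\infty(\alpha,\beta)-\eta
\]
for all $\theta$ in a residual subset of $\T^2$ and all $x\in[V_l,V_u)$.
\end{thm}

Hence the strict inequalities $F(\theta,V_r)>0$ and $F(\theta,V_u)>0$ in \cite[Theorem 1.2(b)]{jaeger} cannot both be relaxed to weak ones.

The closest quantitative result we know is due to Gorodetski and Kleptsyn \cite{gk}. They show that the rotation number of a cocycle of smooth circle homeomorphisms is log-H\"older continuous in a parameter, by estimating the expansion that one orbit needs in order to gain a full turn on another. Our upper bound rests on the same kind of counting. Here, however, both orbits belong to the same system, whose fibre maps may be discontinuous and non-monotone, and the logarithm in (\ref{e.asymp}) is caused by contraction.

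\section{Interlacing of spikes revisited}\label{Revisited}

We first explain informally where (\ref{e.moran}) comes from. An affine change of the potential does not affect $\alpha$, $\beta$ or $\kappa$, so from now on
\[
V_l=-r\leq0,\qquad V_r=0,\qquad V_u=1,\qquad \kappa=\log(1+1/r).
\]
Let $x$ and $y$ be two solutions with the same input. If $y\geq0$ when $x$ is reset, then $y$ fires no later than the next spike of $x$. For $r=0$ this is always so, and therefore spike counts differ by at most one and $\Delta(F)=0$. In general, $x$ can fire twice in a row only if $x-y>1$ at the first of the two spikes. For non-increasing $F$, distances do not grow between spikes, so this can happen only during a transient. This is the idea behind \cite[Proposition 5.1]{jaeger}.

Now allow some expansion, and suppose that $y=0$ and $x=1-\delta$. If the distance is expanded by slightly more than $1/(1-\delta)$, then $x$ can fire while $y$ is just below $0$. After this spike the two solutions are very close, and $x$ is still the larger one. A pulse of the right size makes $x$ fire again and leaves $y$ just below $1$. We then contract the distance from about $1$ to $\delta$ and let $y$ fire. This restores the initial configuration, and $x$ has gained one spike. The cycle uses an amount $\log\frac1{1-\delta}$ of $\int\lambda^+dt$ and an amount $\log\frac1\delta$ of $\int\lambda^-dt$. If it is repeated $W$ times per unit of time, then $e^{-\alpha/W}=1-\delta$ and $e^{-\beta/W}=\delta$, which gives (\ref{e.moran}).

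A second way of gaining spikes is to keep $y$ at the barrier while $x$ fires. This uses an amount $\kappa$ of $\int\lambda^+dt$ per spike. The next lemma shows that $W_\kappa$ is the rate obtained from a suitable mixture of the two mechanisms.

\begin{lem}\label{l.W}
For $\alpha,\beta>0$ there are $\delta\in(0,1)$, $u>0$ and $v\geq0$ such that
\begin{equation}\label{e.mixture}
\alpha=u\log\tfrac1{1-\delta}+v\kappa,\qquad \beta=u\log\tfrac1\delta,\qquad W_\kappa(\alpha,\beta)=u+v .
\end{equation}
If $\kappa=\infty$, or if $\alpha/\beta$ is sufficiently small in terms of $\kappa$, then $v=0$ (with $0\cdot\infty=0$). In particular, (\ref{e.moran}) and (\ref{e.asymp}) hold.
\end{lem}

\begin{proof}
The function $H(\delta)/(1-\delta)$ has derivative $(1-\delta)^{-2}\log\frac1\delta$ and increases from $0$ to $\infty$. The constraint in (\ref{e.W}) therefore reads $\delta\leq\delta_\kappa$, where $H(\delta_\kappa)=(1-\delta_\kappa)\kappa$, and it is void if $\kappa=\infty$. The function $R(\delta)=\log(1-\delta)/\log\delta$ also increases from $0$ to $\infty$.

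If $\kappa=\infty$ or $\alpha/\beta\leq R(\delta_\kappa)$, choose $\delta$ with $R(\delta)=\alpha/\beta$. Otherwise choose $\delta=\delta_\kappa$. The first two equations in (\ref{e.mixture}) then have a solution with $u>0$, where $v=0$ in the first case and $v>0$ in the second. For every $\delta'$ satisfying the constraint, Gibbs' inequality gives
\[
(1-\delta')\alpha+\delta'\beta=u\Big((1-\delta')\log\tfrac1{1-\delta}+\delta'\log\tfrac1\delta\Big)+v(1-\delta')\kappa\ \geq\ (u+v)H(\delta'),
\]
with equality for $\delta'=\delta$. Hence $W_\kappa=u+v$, and (\ref{e.moran}) follows when $v=0$. Finally, if $\alpha/\beta\to0$, then $\delta\to0$ and $\beta/\alpha\sim\delta^{-1}\log\frac1\delta$. Thus $\log(\beta/\alpha)\sim\log\frac1\delta=\beta/W_\kappa$.
\end{proof}

\section{The upper bound for the frequency gap}\label{Bound}

We now show that no other mechanism does better. For part (b) of Theorem~\ref{t.bound} we need a class of solutions that is closed under limits, so we allow them to touch the threshold without firing.

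Fix $\theta$. A \emph{path} $x$ on $[0,T]$ with $N(x)=n$ spikes consists of times $0=t_0\leq t_1\leq\dots\leq t_{n+1}=T$ and solutions $x_j:[t_j,t_{j+1}]\to[-r,1]$, $0\leq j\leq n$, of $\dot V=F(\theta\cdot t,V)$, such that $x_{j-1}(t_j)=1$ and $x_j(t_j)=0$ for $1\leq j\leq n$. Every solution of (\ref{e.model}) defines a path, and every path has at most $1+T\sup|F|$ spikes. We write
\[
P(s,t)=\int_s^t\lambda^+(\theta\cdot\tau)\,d\tau,\qquad Q(s,t)=\int_s^t\lambda^-(\theta\cdot\tau)\,d\tau .
\]

\begin{prop}\label{p.pair}
Let $0<\delta<1$ with $H(\delta)\leq(1-\delta)\kappa$. Then any two paths $x,y$ on $[0,T]$ with the same $\theta$ satisfy
\[
N(x)-N(y)\ \leq\ 4+\frac{(1-\delta)P(0,T)+\delta Q(0,T)+2\log(1+r)}{H(\delta)} .
\]
\end{prop}

\begin{proof}
Put $p=1-\delta$, $q=\delta$ and $c=H(\delta)$, so that $c\leq p\kappa$. We call $pP(s,t)+qQ(s,t)$ the \emph{weight} of $[s,t]$. Define
\[
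\psi(v)=\int_0^v\min\Big\{\frac ps,\frac q{1-s}\Big\}\,ds\qquad(0\leq v\leq1).
\]
The minimum is attained by the second term for $s\leq p$ and by the first for $s\geq p$. Hence $\psi(1)=c$. We set $\psi=0$ on $(-\infty,0]$ and $\psi=c$ on $[1,\infty)$. For $L\geq0$, integration of the two bounds on $\psi'$ gives
\begin{align}
u\geq0,\quad v\leq ue^{L}\quad&\Longrightarrow\quad\psi(v)-\psi(u)\leq pL,\label{e.psi1}\\
u\leq1,\quad 1-v\geq(1-u)e^{-L}\quad&\Longrightarrow\quad\psi(v)-\psi(u)\leq qL.\label{e.psi2}
\end{align}

List the spikes of both paths in chronological order. Simultaneous spikes are carried out one after the other, with that of $x$ first. Between two consecutive entries, at times $s\leq t$, both paths solve the differential equation. So the sign of $x-y$ is constant there, and by Gronwall's inequality
\begin{equation}\label{e.gronwall}
e^{-Q(s,t)}|x(s)-y(s)|\leq|x(t)-y(t)|\leq e^{P(s,t)}|x(s)-y(s)| .
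\end{equation}
In particular, $x\geq y$ on an interval that ends with a spike of $x$, and $y\geq x$ on one that ends with a spike of $y$.

The spikes of $y$ cut $[0,T]$ into \emph{blocks}. Consider a block in which $x$ has $m$ spikes, at times $s_1,\dots,s_m$. At each of them except possibly the last, $y$ is non-positive, since the next entry is again a spike of $x$. We denote these values of $y$ by $-\gamma_1,\dots,-\gamma_{m-1}\in[-r,0]$. For $1\leq j\leq m-2$, (\ref{e.gronwall}) gives $1+\gamma_{j+1}\leq\gamma_je^{P(s_j,s_{j+1})}$. Thus $\gamma_j>0$, and as $\log(1+1/\gamma_j)\geq\kappa$ we get
\[
P(s_j,s_{j+1})\geq\kappa+\log(1+\gamma_{j+1})-\log(1+\gamma_j).
\]
For $m\geq2$, summation yields
\begin{equation}\label{e.middle}
pP(s_1,s_{m-1})\geq(m-2)c+p\log(1+\gamma_{m-1})-p\log(1+\gamma_1).
\end{equation}
Consequently every block, whatever the value of $m$, has weight at least
\begin{equation}\label{e.outer}
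(m-2)c-\log(1+r).
\end{equation}
For blocks bounded by two spikes of $y$ we need a more precise estimate.

\begin{claim}\label{c.inner}
Suppose the block runs from a spike of $y$ at time $t$ to the next one at time $t'$, and let $a,a'$ be the values of $x$ at these two spikes. Then its weight is at least $(m-1)c+\psi(a')-\psi(a)$.
\end{claim}

\noindent\emph{Proof.} For $m=0$ this follows from $0\leq\psi\leq c$. Let $m\geq1$. At the last spike of $x$ the value of $y$ is non-negative, and we write it as $1-z$ with $z\in[0,1]$. On $[s_m,t']$ the distance changes from $1-z$ to $1-a'$, so by (\ref{e.gronwall}) and (\ref{e.psi2})
\begin{equation}\label{e.last}
qQ(s_m,t')\geq\psi(a')-\psi(z).
\end{equation}
If $m=1$, the distance changes from $a\geq0$ to $z$ on $[t,s_1]$. Then (\ref{e.psi1}) gives $pP(t,s_1)\geq\psi(z)-\psi(a)$, and the claim follows.

Now let $m\geq2$ and $\gamma=\gamma_{m-1}$. We have $1+\gamma_1\leq ae^{P(t,s_1)}$ with $0\leq a\leq1$, and $z\leq\gamma e^{P(s_{m-1},s_m)}$. We apply (\ref{e.psi1}) to both, in the first case with $v=1$ and $L=P(t,s_1)-\log(1+\gamma_1)\geq0$. This gives
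\begin{equation}\label{e.first}
pP(t,s_1)\geq c-\psi(a)+p\log(1+\gamma_1),\qquad pP(s_{m-1},s_m)\geq\psi(z)-\psi(\gamma).
\end{equation}
After adding (\ref{e.middle}), (\ref{e.last}) and (\ref{e.first}), it only remains to show that
\begin{equation}\label{e.floor}
\psi(\gamma)\leq p\log(1+\gamma)+qQ(t,s_{m-1}).
\end{equation}

First, suppose $r\leq1$. Since $F(\cdot,-r)\geq0$, we have $\dot y\geq-\lambda^-\cdot(y+r)$. As $y$ moves from $0$ to $-\gamma$ on $[t,s_{m-1}]$, this implies $r-\gamma\geq re^{-Q(t,s_{m-1})}$. Hence $\gamma\leq1-e^{-Q(t,s_{m-1})}$, and (\ref{e.psi2}) with $u=0$ gives $\psi(\gamma)\leq qQ(t,s_{m-1})$.

Secondly, suppose $r>1$. Then $c\leq p\kappa\leq p\log2$, so $\phi(v)=p\log(1+v)-\psi(v)$ is non-negative for $v\geq1$. On $[p,1]$ we have $\phi'(v)=\frac p{1+v}-\frac pv<0$, so $\phi\geq0$ there as well. On $[0,p]$ the function $\phi$ is concave and non-negative at both endpoints. Thus $\phi(\gamma)\geq0$, and (\ref{e.floor}) holds in both cases. \hfill$\circ$

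\medskip
If $N(y)=0$, the proposition follows from (\ref{e.outer}). Otherwise we use (\ref{e.outer}) for the first and the last block, and Claim~\ref{c.inner} for the $N(y)-1$ others. The terms $\psi(a')-\psi(a)$ telescope to a number $\geq-c$, and we obtain
\[
pP(0,T)+qQ(0,T)\geq c\,\big(N(x)-N(y)-4\big)-2\log(1+r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.bound}]
(a) Let $M_t(\theta)=\max_xN_t(\theta,x)$ and $m_t(\theta)=\min_xN_t(\theta,x)$. Since $N_t$ is jointly measurable (compare \cite[Proposition 4.2]{jaeger}), the measurable projection theorem shows that $M_t$ and $m_t$ are measurable for the completion of $\mu$. They are non-decreasing in $t$, bounded by $1+t\sup|F|$, and satisfy
\[
M_{s+t}(\theta)\leq M_s(\theta)+M_t(\theta\cdot s),\qquad m_{s+t}(\theta)\geq m_s(\theta)+m_t(\theta\cdot s).
\]
By Kingman's Subadditive Ergodic Theorem for the time-one map, the limits $\nu^\pm(\theta)$ exist almost surely. For each $s\geq0$ we have $\nu^+(\theta)\leq\nu^+(\theta\cdot s)$ almost surely, and both sides have the same integral. Hence $\nu^+$ is invariant, and constant by ergodicity. The same applies to $\nu^-$.

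Now apply Proposition~\ref{p.pair} to two solutions that realise $M_T(\theta)$ and $m_T(\theta)$, and divide by $T$. Birkhoff's Ergodic Theorem yields $\Delta(F)\leq((1-\delta)\alpha(F)+\delta\beta(F))/H(\delta)$ for every $\delta$ admitted in (\ref{e.W}).

\smallskip
(b) We use the semicontinuity argument familiar from semi-uniform ergodic theorems \cite{furman}. Let $N_T^+(\theta)$ and $N_T^-(\theta)$ be the largest and the smallest number of spikes of a path on $[0,T]$. For each $n$, the set of those $\theta$ which admit a path with exactly $n$ spikes is closed. Indeed, if $\theta_i\to\theta$, then along a subsequence the spike times converge, and so do the arcs $x_j$ by the Arzel\`a--Ascoli Theorem (extend them to $[0,T]$ by constants). The limit is a path for $\theta$. Therefore $N_T^+$ is upper and $N_T^-$ is lower semicontinuous, and both are bounded.

For all $(\theta,x)$ and $s\geq0$, the number $N_{s+T}(\theta,x)-N_s(\theta,x)$ lies between $N_T^-(\theta\cdot s)$ and $N_T^+(\theta\cdot s)$. Integration over $s\in[0,t]$ gives
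\[
\int_0^tN_T^-(\theta\cdot s)\,ds-C_T\ \leq\ T\,N_t(\theta,x)\ \leq\ \int_0^tN_T^+(\theta\cdot s)\,ds+C_T ,
\]
where $C_T$ does not depend on $(t,\theta,x)$. Time averages of continuous functions converge uniformly, and $N_T^+$ and $-N_T^-$ are decreasing limits of continuous functions. Hence the left side of the inequality in (b) is at most $\frac1T\int(N_T^+-N_T^-)\,d\mu$. By Proposition~\ref{p.pair}, this is at most
\[
\frac{(1-\delta)\alpha(F)+\delta\beta(F)}{H(\delta)}+O(1/T).
\]
We let $T\to\infty$ and then take the infimum over $\delta$.
\end{proof}

\section{Construction of the extremal models}\label{Construction}

All our examples are obtained by running a few autonomous equations one after the other. A \emph{move} is a pair $(g,s)$ of a \emph{profile} $g\in C^\infty([-r,1])$ with $g(-r)\geq0$ and a duration $s\geq0$. It acts on $[-r,1)$ by solving $\dot V=g(V)$, with reset, for time $s$. Its \emph{cost} is the vector
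\[
s\cdot\big(\max\{0,\max g'\},\ \max\{0,-\min g'\}\big).
\]
Fix $\rho\in C^\infty(\R)$ that is positive on $(0,1)$, vanishes elsewhere and has integral $1$. Given moves $(g_1,s_1),\dots,(g_L,s_L)$ and a period $\Pi>0$, let
\begin{equation}\label{e.programme}
F(t,V)=\frac L\Pi\sum_{i=1}^Ls_i\,\rho\Big(\frac{Lt}\Pi-i+1\Big)\,g_i(V)\qquad(0\leq t\leq\Pi)
\end{equation}
and extend $F$ periodically. Then $F$ is $C^\infty$ and carries out the moves in the given order during each period. Moreover, $(\alpha(F),\beta(F))$ is their total cost divided by $\Pi$. A spike can occur in a move only if $g(1)>0$. So unless it occurs at the very end of the move, it is \emph{transversal}, meaning that $F(t,1)>0$ at the spike time.

Fix a non-decreasing $\chi\in C^\infty(\R)$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to $1$ on $[1,\infty)$. For small $\zeta>0$ let $f(V)=\int_0^V\chi(w/\zeta)\,dw$. Then $f=0$ on $(-\infty,0]$, $0\leq f'\leq1$, $f(V)\geq V-\zeta$, and $0<f(V)\leq V$ for $V>0$. We use the following moves.
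\begin{itemize}
\item The shift $\mathsf S(s)$ has profile $1$ and cost $(0,0)$.
\item The contraction $\mathsf C(s)$ has profile $1-V$ and cost $(0,s)$. It multiplies $1-V$ by $e^{-s}$ and produces no spikes.
\item For $r>0$, the downward shift $\mathsf D(s)$ has profile $-\chi(2(V+r)/r)$ and cost $(0,O(s))$. If $s\leq r/2$, it sends every $x\geq0$ to $x-s$.
\item The expansion $\mathsf E(s)$ has profile $f$ and cost $(s,0)$. It fixes every $x\leq0$. If $0\leq xe^s<1$, then $x$ does not fire and ends in $[x,xe^s]$. If $(x-\zeta)e^s>1-\zeta$, then $x$ fires exactly once, transversally, and ends at $0$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{t.sharp}]
Take $\delta,u,v$ from Lemma~\ref{l.W}, and let $\zeta$ be small in terms of $\delta$ and $r$. Put $J_1=[\zeta/2,2\zeta]$ and $J_2=[1-2\zeta,1-\zeta/2]$.

\smallskip
\emph{The basic cycle.} The table lists five moves, together with the position after each of them of a solution that starts in $J_1$ or $J_2$.
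\[
\begin{array}{l|l|l}
\text{move}&\text{start in }J_1&\text{start in }J_2\\ \hline
\mathsf C(\log\frac1\delta)&[1-\delta,1-\delta+2\zeta]&[1-2\zeta,1)\\[2pt]
\mathsf E(3\zeta)&[1-\delta,1)&0\quad\text{(one spike)}\\[2pt]
\mathsf D(2\zeta)&[1-\delta-2\zeta,1)&-2\zeta\\[2pt]
\mathsf E(\log\frac1{1-\delta-3\zeta})&0\quad\text{(one spike)}&-2\zeta\\[2pt]
\mathsf S(1+\zeta)&\zeta\quad\text{(one spike)}&1-\zeta
\end{array}
\]
The second row uses $(1-\delta+2\zeta)e^{3\zeta}<1$ and $(1-3\zeta)e^{3\zeta}\geq1-9\zeta^2>1-\zeta$. The other rows follow directly from the description of the moves. Thus the cycle maps $J_1$ into itself with two spikes and $J_2$ into itself with one. Its cost is $(\log\frac1{1-\delta},\log\frac1\delta)+O(\zeta)$.

\smallskip
\emph{Adding a burst.} After the fourth move the two solutions are at $0$ and $-2\zeta$. At this point we can insert three further moves, which give the first solution any number $m\geq0$ of additional spikes.

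Let $g(V)=(V+r)f(-V)$. This function is positive on $(-r,0)$ and vanishes on the rest of $[-r,1]$. Choose $s_\zeta$ such that the move $(-g,s_\zeta)$ takes $-2\zeta$ to $-r+\zeta$. The profile $\hat f(V)=f(V+r-\zeta)$ vanishes at that point and is at least $V+r-2\zeta$ on $[0,1]$. Let $\tau$ and $\tau'$ be the times which its flow needs to get from $0$ to $1$ and from $0$ to $\zeta/2$. Then
\[
\tau\leq\log\frac{1+r-2\zeta}{r-2\zeta}=\kappa+O(\zeta).
\]
The inserted moves are $(-g,s_\zeta)$, $(\hat f,m\tau+\tau')$ and $(g,s_\zeta)$. They return $-2\zeta$ to itself without a spike, and they take $0$ to $\zeta/2$ with $m$ spikes. The final shift then takes $\zeta/2$ to $3\zeta/2$ with one spike. The additional cost is at most $(m\tau+C_\zeta,C_\zeta)$, where $C_\zeta$ does not depend on $m$.

\smallskip
\emph{Choice of the parameters.} Let $\eta'>0$, let $T$ be large, and put
\[
k=\lfloor uT\rfloor,\qquad m=\lfloor vT\rfloor,\qquad\Pi=(1+\eta')T .
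\]
Define $F$ by (\ref{e.programme}), using $k$ basic cycles of which the last contains the burst. In one period, $J_1$ is mapped to its interior point $3\zeta/2$ with $2k+m$ spikes, and $J_2$ is mapped to its interior point $1-\zeta$ with $k$ spikes. These two points therefore lie on attracting periodic solutions. Their frequencies are positive and differ by
\[
\frac{k+m}\Pi=\frac{W_\kappa(\alpha,\beta)}{1+\eta'}+O(1/T).
\]
By (\ref{e.mixture}),
\[
\alpha(F)\leq\frac{\alpha+O(\zeta)+C_\zeta/T}{1+\eta'},\qquad\beta(F)\leq\frac{\beta+O(\zeta)+C_\zeta/T}{1+\eta'} ,
\]
where the implied constants do not depend on $T$. We choose first $\eta'$ small, then $\zeta$ small and finally $T$ large. This proves the first assertion.

\smallskip
\emph{Persistence.} For solutions starting in $J_1\cup J_2$, all spikes in $[0,\Pi]$ are transversal and lie in $(0,\Pi)$. A transversal crossing of the threshold persists under small changes of the initial value and uniformly small changes of the drift, and its time changes only slightly. Hence such changes preserve the number of spikes in $[0,\Pi]$ and have a small effect on $V(\Pi)$. By compactness, every $\tilde F$ close enough to $F$ maps $J_1$ and $J_2$ into themselves over each time interval $[j\Pi,(j+1)\Pi]$, with $2k+m$ and $k$ spikes respectively.
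\end{proof}

\section{Modifications for the LIFM and for quasiperiodic forcing}\label{Modifications}

In order to keep the period fixed, we spread the contraction in the basic cycle over $n$ periods. We also avoid the profile $f$, whose higher derivatives are large for small $\zeta$. On one of its branches the resulting period map is a contracted rotation, a class of maps studied in detail in \cite{ln}.

\begin{proof}[Proof of Theorem~\ref{t.lifm}]
Let $\mathsf X(s)$ be the move with profile $V+r$ and duration $s$. For small $\eps\geq0$ put $\sigma=e^{-\beta}$, $\sigma_\eps=(1+\eps)\sigma<1$ and $\tau=1+\eps+\eps^2(r-1-\eps+\sigma_\eps)$. Consider (\ref{e.programme}) with $\Pi=1$ and the moves
\[
\mathsf C(\beta),\quad\mathsf S(\eps^2),\quad\mathsf D(\eps(1+r)),\quad\mathsf X(\log(1+\eps)),\quad\mathsf S(\tau).
\]
For $\eps=0$ only $\mathsf C(\beta)$ and $\mathsf S(1)$ remain, and we obtain a drift $F_0$ of the required form. The profiles do not depend on $\eps$, so the drift for $\eps>0$ is $O(\eps)$-close to $F_0$ in every $C^k$.

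The third and fourth move send $z\in[0,1)$ to $(1+\eps)z-\eps-\eps^2(1+r)<1$, without a spike. If we ignore resets, the last move takes this point to
\[
w=(1+\eps)(z-\eps^2)+1-(1-\sigma_\eps)\eps^2>0 .
\]
So the last move produces $\lfloor w\rfloor$ spikes and ends at $w-\lfloor w\rfloor$.

Write the potential at the beginning of a period as $1-y$ with $y\in(0,1]$, and at its end as $1-y'$. If $\sigma y<\eps^2$, then the second move produces a spike and ends at $z=\eps^2-\sigma y$. In this case $w<1$ and $y'=\sigma_\eps y+(1-\sigma_\eps)\eps^2$. Hence $y=\eps^2$ is an attracting fixed point with one spike per period.

If $\sigma y>\eps^2$, then the second move ends at $z=1+\eps^2-\sigma y$ without a spike, and
\[
w=2-\ell(y),\qquad\text{where}\quad\ell(y)=\sigma_\eps(y+K)-K,\quad K=\frac\eps{1-\sigma_\eps}-\eps^2 .
\]
Thus there is one spike and $y'=\ell(y)$ if $0<\ell(y)<1$. There are two spikes and $y'=\ell(y)+1$ if $-1<\ell(y)<0$. The numbers
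\[
y_j=\frac{\sigma_\eps^j}{1-\sigma_\eps^n}-K\qquad(0\leq j\leq n)
\]
decrease with $j$ and satisfy $y_{j+1}=\ell(y_j)$ and $y_n+1=y_0$. Let $F_n$ be the drift that belongs to $\eps=(1-\sigma)\sigma^{n-1/2}$. As $n\to\infty$, we have $K\sim\sigma^{n-1/2}$ and $\sigma_\eps^n\sim\sigma^n$. Therefore
\[
y_{n-1}\sim(1-\sigma^{1/2})\,\sigma^{n-1},\qquad y_n\sim-(\sigma^{-1/2}-1)\,\sigma^n .
\]
For large $n$ this gives $\sigma y_{n-1}>\eps^2$ and $-1<y_n<0$. So $y_0,\dots,y_{n-1}$ is a periodic orbit with $n+1$ spikes in $n$ periods. It is attracting, because all inequalities are strict and $\sigma_\eps<1$.
\end{proof}

When $r=0$, the slow solution in the basic cycle cannot be pushed below the reset value, and the two solutions merge. They can still be separated by the forcing, if the shift brings the potential exactly to the threshold for some phases and not quite to it for others. This is related to the fact that the left- and right-continuous versions of a monotone circle map can have different rotation numbers (see \cite{coutinho}). The set of phases we need comes from the next lemma. Its construction follows the idea of Oxtoby's example \cite{oxtoby} and of irregular windows for model sets \cite{jlo}.

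\begin{lem}\label{l.window}
Let $\omega$ be irrational and $0<\eta'<1/2$. There is a closed set $A\subseteq\T^1$ such that, for a residual set of $\xi\in\T^1$, the averages $\frac1n\sum_{i=0}^{n-1}\mathbf 1_A(\xi+i\omega)$ have lower limit at most $\eta'$ and upper limit at least $1-\eta'$.
\end{lem}

\begin{proof}
We construct finite unions of closed intervals $\emptyset=Z_0\subseteq Z_1\subseteq\dots$, each of measure less than $\eta'/2$. Given $Z_{j-1}$, equidistribution provides $n_j\geq j$ such that fewer than $\eta'n_j/2$ of the points $i\omega$, $0\leq i<n_j$, lie in $Z_{j-1}$. Around the remaining points choose pairwise disjoint closed intervals that do not meet $Z_{j-1}$, and add them to $Z_{j-1}$ to form $Z_j$. We take them short enough to keep the bound on the measure. Let $U_j$ be the union of their interiors, and put
\[
A=\T^1\setminus\bigcup_{j\text{ even}}U_j .
\]
The sets $U_j$ are pairwise disjoint, so $U_j\subseteq A$ for odd $j$.

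Let $O_j$ be the open set of all $\xi$ for which at least $(1-\eta')n_j$ of the points $\xi+i\omega$, $0\leq i<n_j$, lie in $U_j$. It contains $l\omega$ for all integers $0\leq l\leq\eta'n_j/2$. Any union of infinitely many $O_j$ is therefore open and dense. By Baire's Theorem, a residual set of $\xi$ belongs to $O_j$ for infinitely many even and infinitely many odd $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.qp}]
Let $W=W_\infty(\alpha,\beta)$ and $\delta=e^{-\beta/W}$, so that $1-\delta=e^{-\alpha/W}$. For small $\eta'$, take $A$ from Lemma~\ref{l.window} and a $C^\infty$ function $h:\T^1\to[0,\frac12]$ whose zero set is $A$. Put $\Pi=(1+\eta')/W$.

Write the points of $\T^2$ as $\theta=(s,\xi+\omega s)$ with $0\leq s<1$ and $\xi\in\T^1$. We define $F(\theta,V)$ by (\ref{e.programme}) at time $t=s\Pi$, for the three moves
\[
\mathsf S(1-h(\xi)),\qquad\mathsf C\big(\log\tfrac1\delta\big),\qquad\mathsf E\big(\log\tfrac1{1-\delta-\zeta}\big).
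\]
This function is non-negative. It is $C^\infty$ on $\T^2\times[-r,1]$, because it vanishes to infinite order at $s=0$ and $s=1$. The total cost of the moves is $(\alpha,\beta)/W+O(\zeta)$, so $\alpha(F)<\alpha$ and $\beta(F)<\beta$ for small $\zeta$.

The three moves take time $\Pi$, after which $\xi$ is replaced by $\xi+\omega$. The first maps $[0,1)$ into itself and the second maps $[0,1)$ into $[1-\delta,1)$. The third maps $[1-\delta,1)$ to $0$, with exactly one spike. A negative potential enters $[0,1)$ within bounded time, since $F\geq0$ and each shift is by at least $\frac12$. Hence all solutions with the same $\theta$ merge within bounded time, and $\Delta(F)=0$.

From then on, every round of three moves starts at $V=0$. The shift reaches the threshold if and only if $h(\xi)=0$, so the round contains $1+\mathbf 1_A(\xi)$ spikes. Consequently
\[
N_{n\Pi}(\theta,x)=n+\sum_{i=0}^{n-1}\mathbf 1_A(\xi+i\omega)+O(1)
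\]
for all $(\theta,x)$. By Lemma~\ref{l.window}, for a residual set of $\theta$ and all $x$ the upper and lower limit of $N_t(\theta,x)/t$ differ by at least $\frac{1-2\eta'}{1+\eta'}W$. This exceeds $W-\eta$ if $\eta'$ is small.
\end{proof}

\begin{rem}
The last example relies on exact contact with the threshold, and unlike the examples of Theorem~\ref{t.sharp} it is not robust. If $V_l=V_r$, adding any positive constant to $F$ restores uniform convergence, by \cite[Theorem 1.2(b)]{jaeger}.
\end{rem}

\begin{thebibliography}{99}
\small
\bibitem{brette} R.~Brette. Dynamics of one-dimensional spiking neuron models. \emph{J. Math. Biol.} 48 (2004), 38--56.
\bibitem{coutinho} R.~Coutinho. Rotation number values at a discontinuity. arXiv:1804.00476.
\bibitem{dclx} X.~Dou, F.~Chen, K.~K.~Lin and Z.-C.~Xiao. Numerical analysis for leaky-integrate-fire networks under Euler--Maruyama. arXiv:2603.10854.
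\bibitem{furman} A.~Furman. On the multiplicative ergodic theorem for uniquely ergodic systems. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 797--815.
\bibitem{gk} A.~Gorodetski and V.~Kleptsyn. Log H\"older continuity of the rotation number. arXiv:2410.15462.
\bibitem{herman} M.~Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension 2. \emph{Comment. Math. Helv.} 58 (1983), 453--502.
\bibitem{jaeger} T.~J\"ager. Neuronal coding of pacemaker neurons -- A random dynamical systems approach. arXiv:0903.4664.
\bibitem{jlo} T.~J\"ager, D.~Lenz and C.~Oertel. Model sets with positive entropy in Euclidean cut and project schemes. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 52 (2019).
\bibitem{kns} P.~Kasprzak, A.~Nawrocki and J.~Signerska-Rynkowska. Integrate-and-fire models with an almost periodic input function. arXiv:1610.04434.
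\bibitem{khr} J.~P.~Keener, F.~C.~Hoppensteadt and J.~Rinzel. Integrate-and-fire models of nerve membrane response to oscillatory input. \emph{SIAM J. Appl. Math.} 41 (1981), 503--517.
\bibitem{lapicque} L.~Lapicque. Recherches quantitatives sur l'excitation \'electrique des nerfs trait\'ee comme une polarisation. \emph{J. Physiol. Pathol. G\'en.} 9 (1907), 620--635.
\bibitem{ln} M.~Laurent and A.~Nogueira. Rotation number of contracted rotations. \emph{J. Mod. Dyn.} 12 (2018), 175--191.
\bibitem{lilu} W.~Li and K.~Lu. Rotation numbers for random dynamical systems on the circle. \emph{Trans. Amer. Math. Soc.} 360 (2008), 5509--5528.
\bibitem{oxtoby} J.~C.~Oxtoby. Ergodic sets. \emph{Bull. Amer. Math. Soc.} 58 (1952), 116--136.
\bibitem{pakdaman} K.~Pakdaman. Periodically forced leaky integrate-and-fire model. \emph{Phys. Rev. E} 63 (2001), 041907.
\end{thebibliography}

\end{document}
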